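\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title[Exponential controllability and feedback stabilizability]{Exponential controllability and feedback stabilizability with the same nonuniform exponents in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider linear control systems in $\R^n$, on the half line, with measurable and locally bounded coefficients. We prove that if open--loop inputs make every state decay, from every initial time, with rate $\lambda$ and nonuniformity $\varepsilon$, then a locally bounded linear feedback does so with the same $\lambda$ and $\varepsilon$. No growth condition is needed. The multiplicative constant increases by a factor $O(n^{3/2}\ln 2n)$, and a factor of order $\sqrt n$ can be unavoidable. For nonuniformly completely controllable systems with bounded control horizon, this removes the bounded growth hypothesis from a theorem of Huerta, Monz\'on and Robledo, allows every decay rate, and lowers the nonuniformity to the sum of the two gramian exponents, which is optimal for that class.
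\end{abstract}

\maketitle

\section{Introduction}

A basic question of control theory is how much of what can be done with open--loop inputs can also be done by feedback. We study it for the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad t\ge0,
\end{equation}
where $A(t)\in M_{n\times n}(\R)$ and $B(t)\in M_{n\times p}(\R)$. Throughout the article, coefficients, inputs and feedback gains are measurable and bounded on bounded intervals. The \emph{plant} $\dot x=A(t)x$ has transition matrix $\Phi_A(t,s)$, and the solution of \eqref{sys} with $x(s)=x_0$ is written $x(t,s,x_0,u)$.

We look for a feedback $u=-F(t)x$ such that
\begin{equation}\label{stab}
\|\Phi_{A-BF}(t,s)\|\le Me^{\varepsilon s}e^{-\lambda(t-s)}\quad\text{for all }t\ge s\ge0 .
\end{equation}
Here $\lambda>0$ is the \emph{rate} and $\varepsilon\ge0$ is the \emph{nonuniformity}. If such $F$ and $M$ exist, we call \eqref{sys} \emph{$(\lambda,\varepsilon)$--stabilizable}. The case $\varepsilon=0$ is classical \cite{AIW,IMK,Kalman}. For $\varepsilon>0$, Huerta, Monz\'on and Robledo \cite{HMR} obtained \eqref{stab} from exponential bounds on the controllability gramians and on the growth of the plant. They asked whether their growth hypothesis and their restriction on the rate can be removed.

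An obvious necessary condition for \eqref{stab} is that each pair $(s,x_0)$ admits some input producing this decay. Such inputs need not be linear in $x_0$, and those chosen at different initial times are unrelated. Linearizing them and restarting repeatedly loses a factor at each restart, which changes the exponents. We show that this loss can be avoided.

\subsection{Novelty of this work}
The main result, Theorem \ref{T1}, states that the necessary condition above is sufficient, with the same $\lambda$ and $\varepsilon$. Both properties are also equivalent to the solvability of a Riccati inequality within prescribed bounds. Theorem \ref{T2} extends the construction from exponentials to arbitrary positive continuous weights, and transfers bounds on the inputs to the feedback.

The second result, Corollary \ref{C1}, answers the two questions of \cite{HMR} when the control horizon is bounded, as the proof in \cite{HMR} also requires. The nonuniformity $2\mu_0+3\mu_1+5\eta$ found there is replaced by $\mu_0+\mu_1$, the least value valid for the whole class. We also find the optimal value for horizons that grow linearly.

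Finally, Appendix \ref{app} shows that the multiplicative constant must depend on $n$, and that Theorem \ref{T1} is false in Hilbert spaces.

\subsection{Notations and basic settings}
We write $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\mathbb B$ for the closed unit ball. Symmetric matrices are ordered as quadratic forms, and $\lambda_j(Z)$ is the $j$--th largest eigenvalue of $Z$. A \emph{body} is a nonempty compact convex set $K=-K$, possibly with empty interior. Its support function is $h_K(\xi)=\max_{x\in K}\langle\xi,x\rangle$. An \emph{ellipsoid} is a linear image of $\mathbb B$.

\subsection{Structure of the article}
Section 2 recalls earlier results. Section 3 introduces the open--loop property, derives it from gramian bounds and gives two extremal examples. Section 4 states and proves the main results, and Section 5 discusses what remains open.

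\section{Controllability and feedback stabilizability: basic notions and previous results}

\subsection{Controllability}
The controllability gramian is
\[
W(s,t)=\int_s^t\Phi_A(s,r)B(r)B^T(r)\Phi_A^T(s,r)\,dr .
\]

\begin{definition}[\cite{HMR}]
System \eqref{sys} is \textbf{nonuniformly completely controllable} (NUCC) if there are $\mu_0,\mu_1\ge0$ and positive functions $\alpha_0,\alpha_1,\sigma_0$ such that
\begin{equation}\label{nucc}
\alpha_0(\sigma)e^{-2\mu_0t}I\le W(t,t+\sigma)\le\alpha_1(\sigma)e^{2\mu_1t}I
\quad\text{for }t\ge0,\ \sigma\ge\sigma_0(t),
\end{equation}
and $\Phi_A(t+\sigma,t)W(t,t+\sigma)\Phi_A^T(t+\sigma,t)$ satisfies bounds of the same form, with its own exponents and functions.
\end{definition}

We say that the \emph{horizon is bounded} if $\sigma_0$ can be taken constant. If moreover all the exponents vanish, this is Kalman's uniform complete controllability \cite{Kalman}.

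\subsection{Feedback stabilizability}
Ikeda, Maeda and Kodama \cite{IMK} proved that uniform complete controllability gives \eqref{stab} with $\varepsilon=0$ and any $\lambda$, with a converse for bounded coefficients. Cheng \cite{Cheng} built a stabilizing gain directly from a weighted gramian. For bounded coefficients, Anderson, Ilchmann and Wirth \cite{AIW} described exponential and uniform exponential stabilizability through finite quadratic costs.

The closest result to ours assumes that the plant has \emph{nonuniform bounded growth}, that is, for some positive $K_0,\omega,\eta$,
\begin{equation}\label{growth}
\|\Phi_A(t,s)\|\le K_0e^{\eta s}e^{\omega|t-s|}\quad\text{for all }t,s\ge0 .
\end{equation}

\begin{proposition}[{\cite[Theorem 2 of the arXiv version]{HMR}}]\label{PH}
Let \eqref{sys} be NUCC with bounded horizon and $\mu_0,\mu_1>0$, and assume \eqref{growth}. Then it is $(\lambda,\varepsilon)$--stabilizable for
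\[
\varepsilon=2\mu_0+3\mu_1+5\eta\quad\text{and every}\quad\lambda>4\mu_0+7\mu_1+14\eta .
\]
\end{proposition}

\begin{remark}
The bounded horizon is not stated in \cite{HMR}, but the proof there treats quantities depending on $\sigma$ as constants. Some restriction is necessary. Take $\dot x=\chi(t)u$, where $\chi$ is the indicator of $\bigcup_{k\ge2}[k!,k!+1]$. Both gramians lie in $[1,\sigma]$ once $\sigma$ exceeds a suitable $\sigma_0(t)$, and \eqref{growth} holds. Yet $\Phi_{A-BF}((k+1)!,k!+1)=1$ for every $F$, so \eqref{stab} fails for all $\lambda>0$ and $\varepsilon\ge0$.
\end{remark}

Huerta and Monz\'on later developed the dual theory of detectability \cite{HM1}, and showed that stabilizability implies NUCC under additional hypotheses \cite{HM2}. Our proofs do not use the results of this subsection.

\subsection{The nonuniform dichotomy spectrum}
Following \cite{Chu,HMR}, a linear system with transition matrix $\Phi$ has a \emph{nonuniform exponential dichotomy} if there are invariant projectors $\Pi(s)$ and constants $M\ge1$, $0\le\varepsilon<\lambda$ such that $Me^{\varepsilon s-\lambda|t-s|}$ bounds $\|\Phi(t,s)\Pi(s)\|$ for $t\ge s\geq 0$ and $\|\Phi(t,s)(I-\Pi(s))\|$ for $s\ge t\geq 0$. The spectrum $\Sigma_{NU}(A)$ consists of those $\gamma\in\R$ for which $\dot x=(A(t)-\gamma I)x$ has no such dichotomy.

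\section{Exponential controllability in a nonuniform framework}

\subsection{Definition and relation with the gramian}
The next property is a quantitative form of the usual asymptotic controllability.

\begin{definition}
System \eqref{sys} is \textbf{$(\lambda,\varepsilon)$--exponentially controllable} with constant $M$ if, for every $s\ge0$ and $x_0\in\R^n$, there is an input $u$ on $[s,+\infty)$ such that
\[
|x(t,s,x_0,u)|\le Me^{\varepsilon s}e^{-\lambda(t-s)}|x_0|\quad\text{for all }t\ge s .
\]
\end{definition}

We derive it from a hypothesis involving one gramian and one horizon:
\begin{itemize}
\item[\textbf{(G)}] There are constants $\alpha_0,\alpha_1,\sigma>0$ and $\mu_0,\mu_1,\rho\ge0$, and a nondecreasing function $\tau$, such that for all $t\ge0$
\[
t<\tau(t)\le(1+\rho)t+\sigma,\qquad
\alpha_0e^{-2\mu_0t}I\le W(t,\tau(t))\le\alpha_1e^{2\mu_1t}I .
\]
\end{itemize}
NUCC with bounded horizon implies \textbf{(G)} with $\rho=0$. We put
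\[
\mu=\mu_0+\mu_1,\qquad \varepsilon_*(\lambda)=\mu+\rho(\lambda+\mu_1).
\]

\begin{lemma}\label{L1}
Under \textbf{(G)}, every $(s,x_0)$ admits an input whose solution vanishes for $t\ge\tau(s)$ and satisfies
\begin{equation}\label{peak}
|x(t)|\le\sqrt{\alpha_1/\alpha_0}\;e^{\mu_0s+\mu_1t}|x_0|\quad\text{for }s\le t\le\tau(s).
\end{equation}
Hence \eqref{sys} is $(\lambda,\varepsilon_*(\lambda))$--exponentially controllable for every $\lambda>0$.
\end{lemma}

\begin{proof}
Use Kalman's input $u(t)=-B^T(t)\Phi_A^T(s,t)W(s,\tau(s))^{-1}x_0$ on $[s,\tau(s)]$, and zero afterwards. It gives $x(\tau(s))=0$ and
\[
\|u\|_{L^2}^2=x_0^TW(s,\tau(s))^{-1}x_0\le\alpha_0^{-1}e^{2\mu_0s}|x_0|^2 .
\]
Solving backwards, $x(t)=-\int_t^{\tau(s)}\Phi_A(t,r)B(r)u(r)\,dr$. By the Cauchy--Schwarz inequality, $|x(t)|^2\le\|W(t,\tau(s))\|\,\|u\|_{L^2}^2$. Since $W(t,\tau(s))\le W(t,\tau(t))$, we obtain \eqref{peak}. Finally, $t-s\le\rho s+\sigma$ gives
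\[
\mu_0s+\mu_1t\le(\lambda+\mu_1)\sigma+\varepsilon_*(\lambda)s-\lambda(t-s).\qedhere
\]
\end{proof}

\subsection{An example attaining the nonuniformity $\varepsilon_*(\lambda)$}\label{ex1}
Fix $\mu_0,\mu_1,\rho\ge0$. Let $s_0=0$ and $s_{k+1}=(1+\rho)s_k+2$, and let $\chi$ be the indicator of $\bigcup_k[s_k,s_k+1]$. Let $\psi$ be the piecewise affine interpolation of
\[
\psi(s_k)=\mu_1s_k,\qquad\psi(s_k+1)=-\mu_0(s_k+1),
\]
so that $-\mu_0t\le\psi(t)\le\mu_1t$. The scalar system
\begin{equation}\label{scalar}
\dot x=\dot\psi(t)x+e^{\psi(t)}\chi(t)u
\end{equation}
has $W(s,t)=e^{2\psi(s)}\int_s^t\chi$. Set $\tau(t)=s_{k+1}+1$ on $[s_k,s_{k+1})$. Then $1\le\int_t^{\tau(t)}\chi\le2$, so \textbf{(G)} holds with $\sigma=3$.

The input has no effect on $(s_k+1,s_{k+1})$. Therefore every gain satisfies
\begin{equation}\label{jump}
\Phi_{A-BF}(s_{k+1},s_k+1)=e^{\mu_1s_{k+1}+\mu_0(s_k+1)} .
\end{equation}
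Inserting this in \eqref{stab} and letting $k\to\infty$ gives $\varepsilon\ge\varepsilon_*(\lambda)$.

\subsection{An example with a bounded plant}\label{ex2}
Consider
\[
\dot x_1=e^{\mu_1t}u,\qquad\dot x_2=e^{-\mu t}x_1 .
\]
With $D(t)=\operatorname{diag}(e^{\mu_1t},e^{-\mu_0t})$ we have
\[
\Phi_A(t,t+\theta)B(t+\theta)=e^{\mu_1\theta}D(t)\Big(1,\,-\int_0^\theta e^{-\mu r}dr\Big)^T .
\]
Thus $W(t,t+\sigma)=D(t)W(0,\sigma)D(t)$ with $W(0,\sigma)>0$, which gives \eqref{nucc} for all $\sigma>0$. As $A$ is bounded, the system is NUCC with bounded horizon and satisfies \eqref{growth} for every $\eta>0$.

If \eqref{stab} holds, the closed--loop solution with $x(s)=(0,1)^T$ tends to zero. Hence
\[
1\le\int_s^\infty e^{-\mu t}|x_1(t)|\,dt\le\frac M\lambda e^{(\varepsilon-\mu)s}\quad\text{for all }s\ge0,
\]
which forces $\varepsilon\ge\mu$.

\section{Feedback stabilization for exponentially controllable systems}

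\subsection{Main results and their consequences}
Below, $C_n$ is an explicit constant depending only on $n$, with $C_n=O(n^{3/2}\ln2n)$.

\begin{theorem}\label{T1}
Let $\lambda>0$ and $\varepsilon\ge0$. The following properties of \eqref{sys} are equivalent:
\begin{itemize}
\item[i)] It is $(\lambda,\varepsilon)$--exponentially controllable.
\item[ii)] It is $(\lambda,\varepsilon)$--stabilizable.
\item[iii)] There are a constant $C$, a measurable locally bounded function $\kappa>0$ and a locally Lipschitz symmetric matrix function $S$ such that $I\le S(t)\le Ce^{2\varepsilon t}I$ and, almost everywhere,
\begin{equation}\label{ric}
\dot S+(A+\lambda I)^TS+S(A+\lambda I)-\kappa SBB^TS\le0 .
\end{equation}
\end{itemize}
If i) holds with constant $M$, then ii) holds with constant $C_nM$.
\end{theorem}

We will deduce it from a result for general weights.

\begin{theorem}\label{T2}
Let $a,b\colon[0,+\infty)\to(0,+\infty)$ be continuous. Assume that every $(s,x_0)$ admits an input $u$ with
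\begin{equation}\label{ol}
|x(t,s,x_0,u)|\le a(s)b(t)|x_0|\quad\text{for all }t\ge s .
\end{equation}
Then there is a gain $F$ such that
\begin{equation}\label{cl}
\|\Phi_{A-BF}(t,s)\|\le C_na(s)b(t)\quad\text{for all }t\ge s\ge0,
\end{equation}
and a locally Lipschitz symmetric $S$ such that
\begin{equation}\label{lyap}
b^{-2}I\le S\le C_n^2a^2I,\qquad\dot S+(A-BF)^TS+S(A-BF)\le0\ \text{ a.e.}
\end{equation}
Suppose that the inputs in \eqref{ol} also satisfy
\begin{equation}\label{effort}
|u(t)|\le a(s)c(t)|x_0|\quad\text{for all }t\ge s,
\end{equation}
with $c\ge0$ measurable and locally bounded. Then $F$ can be chosen so that, in addition, $\|F(t)\Phi_{A-BF}(t,s)\|\le\sqrt n\,C_na(s)c(t)$ for $t\ge s\geq 0$.
\end{theorem}

Theorem \ref{T1}, Lemma \ref{L1} and the two examples give at once:

\begin{corollary}\label{C1}
Under \textbf{(G)}, system \eqref{sys} is $(\lambda,\varepsilon_*(\lambda))$--stabilizable for every $\lambda>0$. For any $\mu_0,\mu_1,\rho,\lambda$, no smaller nonuniformity is valid for all such systems.

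In particular, every NUCC system with bounded horizon is $(\lambda,\mu_0+\mu_1)$--stabilizable for every $\lambda>0$. This nonuniformity is optimal even among systems with bounded $A$.
\end{corollary}

Some comments are in order.

\smallskip
\noindent 1.- Corollary \ref{C1} contains Proposition \ref{PH}, and uses neither \eqref{growth} nor the second gramian. The notion of stability in \cite{HMR} also asks for $\varepsilon<\lambda$. With bounded horizon this is now achieved for all $\lambda>\mu_0+\mu_1$, and Subsection \ref{ex2} shows that the range cannot be enlarged.

\smallskip
\noindent 2.- For $\rho=0$, the corollary is a nonuniform counterpart of Cheng's theorem \cite{Cheng}. Theorems \ref{T1} and \ref{T2} are of a different nature, since they apply even when every gramian is singular.

\smallskip
\noindent 3.- If $\rho=0$ and \eqref{growth} does hold, the gain can be estimated. Let $a(s)=Me^{(\mu+\lambda)s}$ and $b(t)=e^{-\lambda t}$. The input of Lemma \ref{L1} satisfies \eqref{effort} with $c(t)$ a constant multiple of $\|B(t)\|e^{(\eta+2\mu_0-\mu-\lambda)t}$. Taking $s=t$ in Theorem \ref{T2} gives $\|F(t)\|\le C\|B(t)\|e^{(\eta+2\mu_0)t}$.

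\smallskip
In \cite{HMR}, the spectrum is moved to the left of any given number by a gain depending on that number. A single gain suffices.

\begin{corollary}\label{C2}
Assume \textbf{(G)} with $\rho=0$. There is a gain $F$ satisfying \eqref{stab} for every $\lambda>0$ and every $\varepsilon>\mu$, with $M$ depending on $\lambda$ and $\varepsilon$. In particular, $\Sigma_{NU}(A-BF)=\emptyset$.
\end{corollary}

\begin{proof}
By Lemma \ref{L1}, \eqref{ol} holds with $b(t)=\exp(-t^{3/2})$ and $a(s)=M_0\exp(\mu s+(s+\sigma)^{3/2})$, for some $M_0$. Since $t^{3/2}\ge s^{3/2}+(t-s)^{3/2}$, Theorem \ref{T2} gives
\[
\|\Phi_{A-BF}(t,s)\|\le C_nM_0\exp\big(\mu s+(s+\sigma)^{3/2}-s^{3/2}-(t-s)^{3/2}\big).
\]
The first claim follows from $(s+\sigma)^{3/2}-s^{3/2}=O(1+\sqrt s)$. Given $\gamma\in\R$, choosing $\lambda>0$ with $\lambda+\gamma>\varepsilon$ yields a dichotomy of the shifted system with $\Pi=I$.
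\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
The states from which the required bound can be maintained form convex sets, the viability kernels of \cite{Aubin}. We replace them all by compatible ellipsoids, losing a dimensional factor only once. Orthogonal projections then provide a linear feedback.

\medskip
\noindent\textit{Step 1: An auxiliary maximization problem.}
Fix $d\ge1$, and let $N$ be the least positive integer with
\begin{equation}\label{N}
N\ln(5/4)>d\,(1+\ln(300N)).
\end{equation}
Then $N=O(d\ln2d)$. The function $\ell(y)=\ln(1+y)-y/(1+y)$ is nonnegative and increasing for $y\ge0$, and
\begin{equation}\label{prim}
\int_0^r\ell(y/\theta)\,d\theta=r\ln(1+y/r)\le y .
\end{equation}

A \emph{configuration} in a body $K\subset\R^m$ is a list $\mathbf c=(x_i,r_i)_{i=1}^N$ with $x_i\in K$ and $r_i\ge0$. For an $m\times m$ matrix $Z\ge0$, define
\begin{gather*}
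V(r)=\sum_{i:\,r_i>r}x_ix_i^T,\qquad
\phi(\mathbf c,Z)=\int_0^\infty\tr\ell\big(r^{-1}Z^{1/2}V(r)Z^{1/2}\big)\,dr-\sum_{i=1}^Nr_i,\\
\Psi(K,Z)=\max_{\mathbf c}\phi(\mathbf c,Z).
\end{gather*}
By \eqref{prim}, the integral is at most $\sum_ix_i^TZx_i$, and it is continuous in $(\mathbf c,Z)$ by dominated convergence. As $\phi=0$ when all $r_i$ vanish, the $r_i$ may be restricted to a compact interval, locally uniformly in $Z$. So the maximum exists and is continuous in $Z$.

The nonzero eigenvalues of $Z^{1/2}V(r)Z^{1/2}$ depend only on the products $x_i^TZx_j$. Hence, for every linear map $L$ and all bodies $K\subset K'$,
\begin{equation}\label{props}
\Psi(LK,Z)=\Psi(K,L^TZL),\qquad\Psi(K,Z)\le\Psi(K',Z),\qquad\Psi(K,0)=0 .
\end{equation}

We order configurations so that $r_1\ge\dots\ge r_N$. For $r>0$ and $r_i>0$ we write
\[
R(r)=(V(r)+rI)^{-1},\qquad V_i=\sum_{j\le i}x_jx_j^T,\qquad q_i=x_i^T(V_{i-1}+r_iI)^{-1}x_i ,
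\]
with $V_0=0$. Note that $V_{i-1}\ge V(r_i)$. Numbers such as $q_i$ are known as ridge leverage scores. The idea of bounding their sum by a determinant, used in the next proof, comes from online row selection \cite{CMP,WY}.

\begin{lemma}\label{L2}
If $m\le d$ and $\mathbf c$ maximizes $\phi(\cdot,I)$, then $r_N=0$ and
\begin{equation}\label{cover}
x^TR(r)x\le300\quad\text{for all }x\in K,\ r>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $V\ge0$, $R=(V+rI)^{-1}$ and $q=x^TRx$. We have $\tr\ell(V/r)=\ln\det(I+V/r)-m+r\tr R$. By the rank one update formulas, adding $xx^T$ to $V$ increases this quantity by $\Delta=\ln(1+q)-r|Rx|^2/(1+q)$. Since $r|Rx|^2\le q$,
\begin{equation}\label{marg}
\max\{0,\ln(1+q)-1\}\le\ell(q)\le\Delta\le\ln(1+q).
\end{equation}

We first prove \eqref{cover} for positive $r\ge r_N$. Let $g(x,r)$ be the change in $\phi(\cdot,I)$ when $(x,r)$ is appended to the first $N-1$ pairs. Then $g(x,r)\ge-r$, and $g$ is maximal at $(x_N,r_N)$. For $\theta\ge r_N$ the last pair does not contribute to $V(\theta)$, and $R(\theta)\ge R(r)/2$ for $\theta\in[r,2r]$. So \eqref{marg} gives
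\begin{equation}\label{double}
g(x,2r)-g(x,r)\ge r\big[\ln\big(1+\tfrac12x^TR(r)x\big)-2\big]\quad\text{for }r\ge r_N,\ r>0 .
\end{equation}
If $r_N>0$, applying this at $(x_N,r_N)$ yields $q_N\le x_N^TR(r_N)x_N\le2(e^2-1)<13$. Then \eqref{prim} gives
\[
\max g=r_N[\ln(1+q_N)-1]\le2r_N .
\]
The bound $\max g\le 2r_N$ also holds if $r_N=0$. Thus the left side of \eqref{double} is at most $3r$, and $x^TR(r)x\le2e^5<300$.

It remains to exclude $r_N>0$, so assume it. Replacing $r_i$ by $0$ cannot increase $\phi$. For $0<r<r_i$ we have
\[
V(r)-x_ix_i^T+rI\ge\frac r{r_i}(V_{i-1}+r_iI).
\]
By \eqref{marg} and $\ln(1+y)\le\sqrt y$, it follows that
\[
r_i\le\int_0^{r_i}\ln(1+q_ir_i/r)\,dr\le2r_i\sqrt{q_i}.
\]
So $q_i\ge1/4$ for all $i$.

On the other hand, the first part gives $x_jx_j^T\le300(V_{i-1}+r_iI)$ for all $i,j$. Summing over $j$ and comparing eigenvalues, we get
\[
\lambda_j(V_{i-1})+r_i\ge\delta_j:=\frac{\lambda_j(V_N)}{300N}.
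\]
Since $1+q_i=\det(V_i+r_iI)/\det(V_{i-1}+r_iI)$,
\begin{align*}
N\ln\frac54&\le\sum_{j=1}^m\sum_{i=1}^N\int_{\lambda_j(V_{i-1})}^{\lambda_j(V_i)}\frac{dy}{y+r_i}\\
&\le\sum_{j:\,\delta_j>0}\int_0^{\lambda_j(V_N)}\frac{dy}{\max\{y,\delta_j\}}\le m\,(1+\ln(300N)).
\end{align*}
This contradicts \eqref{N}.
\end{proof}

For a body $K\subset\R^m$, let $\mathcal G(K)$ be the compact convex set of symmetric matrices $G$ such that
\begin{equation}\label{G}
\frac{h_K(\xi)^2}{1200N}\le\xi^TG\xi\le dN\,h_K(\xi)^2\quad\text{for all }\xi\in\R^m .
\end{equation}

\begin{lemma}\label{L3}
If $m\le d$ and $Z_0,Z_1\ge0$, there is $G\in\mathcal G(K)$ with
\[
\Psi(K,Z_1)-\Psi(K,Z_0)=\tr\big(G(Z_1-Z_0)\big).
\]
\end{lemma}

\begin{proof}
The case $K=\{0\}$ is trivial. By \eqref{props}, the statement passes from $K$ to $LK$, with $G$ replaced by $LGL^T$. So we may assume that $K$ spans $\R^m$.

We claim that, for $Z>0$, the gradient $G=\nabla_Z\phi(\mathbf c,Z)$ satisfies the upper bound in \eqref{G} for every $\mathbf c$, and the lower bound when $\mathbf c$ is a maximizer. Replacing $K$ by $Z^{1/2}K$ reduces the claim to $Z=I$. As $\ell'(y)=y/(1+y)^2$,
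\[
G=\int_0^\infty J(r)^2\,dr,\qquad J(r)=V(r)R(r)=I-rR(r).
\]
Differentiation under the integral is legitimate, because the gradient of the integrand lies between $0$ and $Z^{-1}$ and vanishes for $r\ge r_1$.

For $r_i>0$ put $w_i=(1+q_i)^{-1/2}(V_{i-1}+r_iI)^{-1}x_i$, so that
\begin{equation}\label{w}
w_iw_i^T=(V_{i-1}+r_iI)^{-1}-(V_i+r_iI)^{-1}\le R(r_i).
\end{equation}
As $r$ increases through $r_i$, the matrix $R$ jumps by $w_iw_i^T$, and the jumps add up when several $r_i$ coincide. Elsewhere
\[
R'=-R^2,\qquad J'=-JR,\qquad(rJ)'=J^2 .
\]

In particular, $\tr J$ is nonincreasing with values in $[0,m]$, so $\int_0^\infty\tr(JR)\,dr\le m$. The matrices $V(r)$ and $JR$ commute and are nonnegative, whence $J^2=V(r)JR\le\tr(JR)\,V(0)$. Therefore $G\le mV(0)$, which gives the upper bound.

Now let $\mathbf c$ be a maximizer. Since $K$ spans $\R^m$, letting $r\to0$ in \eqref{cover} shows that $V(0)$ is invertible and that $x^TV(0)^{-1}x\le300$ on $K$. Integrating the three differential identities over $(0,\infty)$, jumps included, we obtain
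\begin{gather*}
\int_0^\infty R^2\,dr=V(0)^{-1}+\sum_iw_iw_i^T,\qquad
I=\int_0^\infty JR\,dr+\sum_ir_iw_iw_i^T,\\
G=\sum_ir_i^2w_iw_i^T .
\end{gather*}
The sums have at most $N-1$ terms. For $x\in K$, \eqref{cover} and \eqref{w} give $\langle w_i,x\rangle^2\le300$. Hence $\sum_i\langle w_i,x\rangle^2$ and $\int_0^\infty|Rx|^2dr$ are both at most $300N$. By the second identity, the two expressions for $G$ and the Cauchy--Schwarz inequality,
\[
\langle\xi,x\rangle=\int_0^\infty\langle J\xi,Rx\rangle\,dr+\sum_ir_i\langle w_i,\xi\rangle\langle w_i,x\rangle
\le2\sqrt{300N\,\xi^TG\xi}.
\]
This proves the claim.

Let $H=Z_1-Z_0$, and suppose first that $Z_0,Z_1>0$. The upper bound shows that $f(\theta)=\Psi(K,Z_0+\theta H)$ is Lipschitz on $[0,1]$. At an interior point of differentiability, $f$ is touched from below by $\phi(\mathbf c,Z_0+\theta H)$, where $\mathbf c$ is a maximizer at that point. So $f'$ lies almost everywhere in the compact interval $\{\tr(GH):G\in\mathcal G(K)\}$, and so does $f(1)-f(0)$. In general, add $\delta I$ to $Z_0$ and $Z_1$ and let $\delta\to0$.
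\end{proof}

\noindent\textit{Step 2: Compatible ellipsoids.}
Put $\Gamma_d=N\sqrt{1200d}=O(d^{3/2}\ln2d)$.

\begin{proposition}\label{PE}
Let $P,Q\colon\R^d\to\R^n$ be linear, and let $K_0,K_1,\dots\subset\R^d$ be bodies with $PK_k\subset QK_{k+1}$ for all $k$. Then there are ellipsoids $\E_k$ such that
\[
K_k\subset\E_k\subset\Gamma_dK_k\quad\text{and}\quad P\E_k\subset Q\E_{k+1}\quad\text{for all }k .
\]
\end{proposition}

\begin{proof}
We look for $G_k\in\mathcal G(K_k)$ with
\begin{equation}\label{lmi}
QG_{k+1}Q^T-PG_kP^T\ge0 .
\end{equation}
Comparing support functions then shows that $\E_k=(1200NG_k)^{1/2}\mathbb B$ has the required properties. The sets $\mathcal G(K_k)$ are compact, and nonempty by Lemma \ref{L3}. It therefore suffices to solve \eqref{lmi} for $0\le k<\nu$, for each integer $\nu$.

Suppose this is impossible. The tuples of left sides of \eqref{lmi} form a compact convex set that misses the cone of tuples of nonnegative matrices. By separation, there are $Z_0,\dots,Z_{\nu-1}\ge0$ such that, with $Z_{-1}=Z_\nu=0$,
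\[
\sum_{k=0}^\nu\tr\big(G_k(Q^TZ_{k-1}Q-P^TZ_kP)\big)<0\quad\text{for all choices of }G_k\in\mathcal G(K_k).
\]
By Lemma \ref{L3} and \eqref{props}, we can choose each $G_k$ so that the $k$--th term equals $\Psi(QK_k,Z_{k-1})-\Psi(PK_k,Z_k)$. The sum becomes
\[
\sum_{k=0}^{\nu-1}\big[\Psi(QK_{k+1},Z_k)-\Psi(PK_k,Z_k)\big].
\]
This is nonnegative by \eqref{props}, a contradiction.
\end{proof}

From now on $\Gamma=\Gamma_{2n}$ and $C_n=128\,\Gamma$.

\medskip
\noindent\textit{Step 3: A common bound for the inputs.}
We show that, after replacing $a$ by $8a$, hypothesis \eqref{ol} can be met together with \eqref{effort} for some $c$.

Choose $0=s_0<s_1<\dots\to\infty$ so that, within each $[s_{i-1},s_i]$, we have $\|\Phi_A(t,s)\|\le2$ and $a,b$ vary by a factor at most $2$. Take a finite set $\mathcal V\subset2\mathbb B$ whose convex hull contains $\mathbb B$. For $i\ge1$ and $v\in\mathcal V$, let $u_{i,v}$ be an input given by \eqref{ol} for $(s_i,v)$. Put
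\[
c(t)=\max\{|u_{i,v}(t)|/a(s_i):\ i\geq 1,\ s_i\le t,\ v\in\mathcal V\},
\]
with $c=0$ before $s_1$. This function is measurable and locally bounded.

Given $s\in[s_{i-1},s_i)$ and $x_0$, apply the zero input until $s_i$. Taking $t=s$ in \eqref{ol} shows that $a(s)b(s)\ge1$, so meanwhile $|x(t)|\le2|x_0|\le4a(s)b(t)|x_0|$. Write $y=x(s_i)$ as $|y|\sum_v\theta_vv$ with convex weights $\theta_v$, and continue with the input $|y|\sum_v\theta_vu_{i,v}$. For $t\ge s_i$ this gives
\[
|x(t)|\le8a(s)b(t)|x_0|,\qquad|u(t)|\le4a(s)c(t)|x_0| .
\]
It is thus enough to prove Theorem \ref{T2} under both \eqref{ol} and \eqref{effort}, with $16\Gamma$ in place of $C_n$.

\medskip
\noindent\textit{Step 4: Construction of the feedback.}
Choose $0=t_0<t_1<\dots\to\infty$ so that $a,b$ vary by a factor at most $2$ on each $I_k=[t_k,t_{k+1}]$, and
\begin{equation}\label{grid}
\int_{I_k}\big(\|A\|+4\sqrt n\,\Gamma ac\,\|B\|\big)\,dt\le\frac14 .
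\end{equation}
Let $D_k\subset\R^{2n}$ be the set of pairs $(x(t_k),x(t_{k+1}))$, where $(x,u)$ solves \eqref{sys} with $|x|\le b$ and $|u|\le c$ on $[t_k,\infty)$. This set is bounded, convex and symmetric. Its closure $K_k$ is a body, and $K_k\subset2D_k$ because $0$ is a relative interior point of $D_k$.

Let $Q$ and $P$ be the projections of $\R^n\times\R^n$ onto the first and second factors. Restricting solutions gives $PD_k\subset QD_{k+1}$, and hence $PK_k\subset QK_{k+1}$. The hypotheses give
\[
a(t_k)^{-1}\mathbb B\subset QK_k\subset b(t_k)\mathbb B .
\]

Take $\E_k$ from Proposition \ref{PE}, and give its span the euclidean norm with unit ball $\E_k$. The element of least norm with first component $x$ depends linearly on $x$. Write it as $(x,L_kx)$, and write its squared norm as $x^TS_kx$. Then $Q\E_k=\{x:x^TS_kx\le1\}$. The inclusions of Proposition \ref{PE} yield
\begin{equation}\label{disc}
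(\Gamma b(t_k))^{-2}I\le S_k\le a(t_k)^2I,\qquad L_k^TS_{k+1}L_k\le S_k .
\end{equation}

Let $v_1,\dots,v_n$ be an orthonormal basis for $S_k$. Since $(v_j,L_kv_j)\in\E_k\subset2\Gamma D_k$, some input $u_j$ with $|u_j|\le2\Gamma c$ steers $v_j$ to $L_kv_j$ over $I_k$. Define the matrix $U_k(t)$ by $U_k(t)v_j=u_j(t)$. Then
\begin{equation}\label{U}
|U_k(t)x|\le2\sqrt n\,\Gamma c(t)(x^TS_kx)^{1/2}\le4\sqrt n\,\Gamma a(t)c(t)|x|\quad\text{on }I_k .
\end{equation}
Let $\dot Y_k=AY_k+BU_k$ with $Y_k(t_k)=I$, so that $Y_k(t_{k+1})=L_k$. By \eqref{grid} and \eqref{U}, the number $\delta=\max_{I_k}\|Y_k-I\|$ satisfies $\delta\le(1+\delta)/4$. Thus $\delta\le1/3$, which gives $\|Y_k\|\le4/3$ and $\|Y_k^{-1}\|\le3/2$. Define
\[
F(t)=-U_k(t)Y_k(t)^{-1}\quad\text{for }t\in[t_k,t_{k+1}).
\]
This gain is measurable and locally bounded. Write $\hat\Phi=\Phi_{A-BF}$. For $t,s\in I_k$, in either order, we have $\hat\Phi(t,s)=Y_k(t)Y_k(s)^{-1}$. Hence $\|\hat\Phi(t,s)\|\le2$ there, and $\hat\Phi(t_{k+1},t_k)=L_k$.

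For $t=(1-\theta)t_k+\theta t_{k+1}\in I_k$, set
\[
\tilde S(t)=(1-\theta)\,\hat\Phi(t_k,t)^TS_k\hat\Phi(t_k,t)+\theta\,\hat\Phi(t_{k+1},t)^TS_{k+1}\hat\Phi(t_{k+1},t).
\]
This function is locally Lipschitz, and \eqref{disc} gives $(4\Gamma b)^{-2}I\le\tilde S\le16a^2I$. Along a closed--loop solution, $x^T\tilde Sx$ is the piecewise affine interpolation of the sequence $x(t_k)^TS_kx(t_k)$, which is nonincreasing by \eqref{disc}. So $S=16\Gamma^2\tilde S$ satisfies \eqref{lyap} with constant $16\Gamma$, and \eqref{cl} follows.

Finally, let $s\le t$ with $s\in[t_j,t_{j+1})$ and $t\in[t_k,t_{k+1})$. Every closed--loop solution satisfies
\[
x(t_k)^TS_kx(t_k)\le x(t_j)^TS_jx(t_j)\le16a(s)^2|x(s)|^2 .
\]
By \eqref{U}, $|F(t)x(t)|=|U_k(t)x(t_k)|\le8\sqrt n\,\Gamma a(s)c(t)|x(s)|$. Theorem \ref{T2} is proved.

\medskip
\noindent\textit{Step 5: End of the proof of Theorem \ref{T1}.}
Assume i), and apply Theorem \ref{T2} with $a(s)=Me^{(\varepsilon+\lambda)s}$ and $b(t)=e^{-\lambda t}$. This gives ii) with constant $C_nM$. Conversely, ii) implies i) by taking $u=-Fx$.

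To obtain iii) from i), let $\bar S$ be the matrix function in \eqref{lyap}, and put $S=(1+e^{-t})e^{-2\lambda t}\bar S$. Then $I\le S\le2C_n^2M^2e^{2\varepsilon t}I$ and, for any $\kappa>0$,
\begin{align*}
\dot S+(A+\lambda I)^TS+S(A+\lambda I)&\le-e^{-t}I+F^TB^TS+SBF\\
&\le-e^{-t}I+\kappa^{-1}F^TF+\kappa SBB^TS .
\end{align*}
The choice $\kappa(t)=1+e^t\|F(t)\|^2$ gives \eqref{ric}.

Finally, assume iii) and take $F=\frac12\kappa B^TS$. Then $e^{2\lambda t}x^TSx$ is nonincreasing along closed--loop solutions, which gives \eqref{stab} with $M=\sqrt C$. \qed

\section{Conclusions and comments}

In finite dimension, linear feedback attains exactly the same pairs $(\lambda,\varepsilon)$ as open--loop control. Three points delimit this result.

\smallskip
\noindent a) The gain is obtained by separation and compactness, and it depends on future values of the coefficients. It may be unbounded on $[0,+\infty)$. It can be taken bounded when \eqref{effort} holds with $ac$ bounded.

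\smallskip
\noindent b) The best value of $C_n$ lies between the orders $\sqrt n$ and $n^{3/2}\ln2n$. We have not determined it.

\smallskip
\noindent c) The assignability of $\Sigma_{NU}$ was also raised in \cite{HMR}; see \cite{Babiarz} for the uniform theory. Unrestricted assignment is impossible. Indeed, take \eqref{scalar} with $\rho=0$ and $\mu>0$. Its two gramians are $e^{2\psi(t)}\int_t^{t+\sigma}\chi$ and $e^{2\psi(t+\sigma)}\int_t^{t+\sigma}\chi$, so it is NUCC with $\sigma_0=2$. Fix any gain.

If the shift by $\gamma$ has a dichotomy with $\Pi=1$, then \eqref{jump} forces $\lambda>\varepsilon\ge\mu$, and so $\Phi_{A-BF}(t,0)\le Me^{(\gamma-\mu)t}$. If the shift by $\gamma'$ has one with $\Pi=0$, then $\Phi_{A-BF}(t,0)\ge e^{\gamma't}/M'$. Hence $\gamma-\gamma'\ge\mu$. The first property persists when $\gamma$ increases, and the second when $\gamma'$ decreases. A nonempty bounded closed--loop spectrum is therefore an interval of length at least $\mu$. We leave open the description of the assignable sets.

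\appendix
\section{The role of the dimension}\label{app}

We use Kashin's theorem \cite{Kashin}: there is $\beta\in(0,1]$ such that every $\R^n$ has a subspace $H$ with $\dim H\ge n/2$ on which $\|\xi\|_1\ge\beta\sqrt n\,|\xi|$. Apply the Hahn--Banach theorem to the functional $\langle x,\cdot\rangle$ on $(H,\|\cdot\|_1)$. It shows that every $x\in\R^n$ admits $y\in x+H^\perp$ with $\|y\|_\infty\le|x|/(\beta\sqrt n)$.

For $n\ge2$, define a system as follows.
\begin{itemize}
\item On $[0,1)$, $A=\frac12(\ln n)I$ and $B=0$.
\item On $[1,2)$, $A=0$ and $B$ is the orthogonal projector onto $H^\perp$.
\item On $[2,3)$, $B=0$. Split this interval into $n$ equal parts. On the $i$--th part, $A=n(\ln n)e_ie_i^T$ in the first half and $A=-n(\ln n)e_ie_i^T$ in the second. Thus the $i$--th coordinate is multiplied by $\sqrt n$ and then restored.
\item On $[3,\infty)$, $A=0$ and $B=0$.
\end{itemize}

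This system satisfies \eqref{ol} with $a\equiv\sqrt{2n}/\beta$ and $b\equiv1$. For $s\ge1$ the zero input suffices. For $s<1$, use a constant input on $[1,2)$ to move along a segment from $x(1)$ to a point $y\in x(1)+H^\perp$ with $\|y\|_\infty\le|x_0|/\beta$. Afterwards,
\[
|x(t)|^2\le|y|^2+n\|y\|_\infty^2\le2n|x_0|^2/\beta^2 .
\]

If instead the input depends linearly on $x(0)$, then $x(2)=Lx(0)$ with $\Pi_HL=\sqrt n\,\Pi_H$, where $\Pi_H$ is the orthogonal projector onto $H$. So $\tr(L^TL)\ge n^2/2$, and some row of $L$ has norm at least $\sqrt{n/2}$. That row is multiplied by $\sqrt n$ at some time in $[2,3]$. Hence every gain satisfies
\begin{equation}\label{low}
\max_{2\le t\le3}\|\Phi_{A-BF}(t,0)\|\ge n/\sqrt2 .
\end{equation}
Any constant valid in Theorem \ref{T2} is therefore at least $\beta\sqrt n/2$. Replacing $A$ by $A-\lambda I$ gives the same conclusion for Theorem \ref{T1}, with $\varepsilon=0$.

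Finally, fix $\lambda,\varepsilon>0$, and let $n_k=\lceil e^{6\varepsilon k}\rceil$ for $k\ge1$. On the Hilbert sum $\bigoplus_k\R^{n_k}$, run the above system in the $k$--th summand during $[3k,3k+3)$, with zero coefficients in that summand at all other times. The inputs just described give $|x(t)|\le2\beta^{-1}e^{\varepsilon t}|x(s)|$ for $t\ge s$.

After subtracting $(\lambda+\varepsilon)I$ from $A$, we obtain a $(\lambda,\varepsilon)$--exponentially controllable system with locally bounded operator coefficients. By the argument for \eqref{low}, every linear feedback has
\[
\|\Phi_{A-BF}(t,3k)\|\ge2^{-1/2}e^{-3(\lambda+\varepsilon)}e^{6\varepsilon k}\quad\text{for some }t\in[3k,3k+3].
\]
Its nonuniformity is thus at least $2\varepsilon$, and Theorem \ref{T1} fails in Hilbert spaces.

\end{document}
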